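# Extended Networks Give the Exact Capacity Region of the Three-User ADT Deterministic Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of the three-user linear deterministic interference channel in the shift model of Avestimehr, Diggavi and Tse (ADT), for all values of the nine link strengths and over every finite field. With $N$ signal levels, the region is given by an explicit linear program with $O(N)$ variables and $O(N^2)$ constraints, and zero-error linear codes approach all of it. The main tool is an extended network in which the cycle of cross links is unrolled into a path. Entropy inequalities along this path give the converse, and a random chain of subspaces along the same path gives the code. Channels whose cycle of cross links has no net shift are handled by a separate construction.

## I. Introduction

The generalized cut-set (GCS) bound [1] is a systematic way to bound the rates of several flows in a deterministic network. Kiamari and Avestimehr [2] strengthened it by applying it to *extended networks*, which contain several copies of each user. This gives tight converses for the two-user deterministic interference channel (DIC) of El Gamal and Costa [3] and the symmetric three-user DIC of Gou and Jafar [4]. The corresponding $K$-user region was found in [5]. These results assume that each transmitter causes the same interference at all other receivers, and that each receiver can separate its interferers once it knows its own signal. The second assumption excludes interference alignment. The closing question of [2] is whether the method reaches general DICs.

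The standard deterministic model in which both assumptions fail is the ADT model [6]. Its two-user capacity region follows from [3]; see [7]. With three users, capacity regions are known for special topologies, such as the many-to-one, one-to-many and double-Z channels [8], [9]. Sum-rate results are known for fully symmetric channels [10], a range of cyclically symmetric channels [11], and selected link strengths that permit alignment [12]. An inner bound appears in [13]. To our knowledge, even the sum capacity has been open for general link strengths.

In this paper, we find the exact capacity region of every three-user ADT channel. The six cross links form a cycle, and going once around it shifts a signal by a fixed number $d$ of levels. Repeating this shift may carry an interferer exactly onto a desired signal. We call this *resonance*. At a resonant receiver, aligning the interference forces part of the desired signal to align with it. We compute this loss exactly. For $d\ne0$, the same extended network is used to bound the loss and to construct the optimal code.

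Several ingredients have predecessors. Replication of users comes from [2]; see also [14]. Sumset inequalities were used to bound degrees of freedom in [15], [16]. Alignment chains appear for MIMO channels in [17], [18] and for topological interference management in [19]. Signaling along successive powers of a cycle gain goes back to [20]. The new steps are a chain bound that may begin at any signal level, and subspace constructions that meet all the bounds simultaneously. Our converse applies entropy inequalities for sums to the extended network. We do not claim that the GCS bound alone suffices.

Section II gives the model and the theorem. Section III describes the extended network and the entropy inequalities. Sections IV and V prove the converse and achievability, and Section VI evaluates the region on a cyclic family. The two subspace constructions are in the appendices.

## II. System Model of the Three-User ADT Channel

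Let $\mathbb F=\mathbb F_q$. Logarithms, entropies and rates are in base $q$. The link strengths are integers $n_{ij}\ge0$, and $N=\max n_{ij}\ge1$. Transmitter $j$ sends $X_j\in\mathbb F^N$, and receiver $i$ observes

$$Y_i=\sum_{j=1}^3\mathbf D^{N-n_{ij}}X_j,\tag{1}$$

where $\mathbf D$ is the $N\times N$ down-shift matrix. The three messages are independent and uniform, and receiver $i$ wants message $i$. The capacity region is the closure of the set of rate triples achievable with vanishing error probability.

We write $X_j=\sum_{r=0}^{N-1}X_j[r]t^r$. For block length $n$, the coefficients lie in $\mathbb F^n$. For a Laurent series $Z$, we call its coefficient $Z[e]$ the level at *depth* $e$, and put $Z_{<m}=\sum_{e<m}Z[e]t^e$. Then receiver $i$ observes $\big(\sum_jt^{-n_{ij}}X_j\big)_{<0}$.

Read the subscripts of $n_{ij}$ and $X_j$ modulo 3. Define integers $\theta_k,\eta_k,\sigma_k$ for $k\in\mathbb Z$ by $\theta_0=0$ and

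$$\eta_k=\theta_{k+1}+n_{k,k+1}=\theta_{k+2}+n_{k,k+2},\qquad \sigma_k=\eta_k-n_{kk}-\theta_k.\tag{2}$$

They satisfy $\theta_{k+3}=\theta_k+d$, $\eta_{k+3}=\eta_k+d$ and $\sigma_{k+3}=\sigma_k$, where

$$d=n_{12}+n_{23}+n_{31}-n_{13}-n_{21}-n_{32}.$$

Put $x_k=t^{\theta_k}X_k$. After multiplication by $t^{\eta_i}$, the observation of receiver $i$ is

$$\big(t^{\sigma_i}x_i+x_{i+1}+x_{i+2}\big)_{<\eta_i}.\tag{3}$$

All three terms vanish at depths less than $\eta_i-N$. Receiver $i$ is *resonant* if $\sigma_i\in d\mathbb Z$. When $d=0$, this means $\sigma_i=0$.

The variables of the linear program represent the entropy that each level adds to a sum of signals.

**Definition 1.** If $d\ne0$, let $S$ range over the sets $\{k\}$ and $\{k,k+1\}$, $k\in\mathbb Z$. If $d=0$, read indices modulo 3 and let $S$ range over the nonempty subsets of $\{1,2,3\}$. A *profile* is a family of functions $p_S:\mathbb Z\to[0,1]$, with partial sums $P_S(m)=\sum_{e<m}p_S(e)$, such that:

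- **(P1)** $p_S(e)=0$ unless $\min_{k\in S}\theta_k\le e<N+\max_{k\in S}\theta_k$.
- **(P2)** $p_S(e)\le p_{S'}(e)$ whenever $S\subset S'$.
- **(P3)** If $d\ne0$, then $p_{S+3}(e)=p_S(e-d)$.
- **(P4)** If $d=0$, then $P_{jk}\le P_j+P_k$ and $P_{123}+P_j\le P_{ij}+P_{jk}$ at every $m$, whenever $\{i,j,k\}=\{1,2,3\}$.

The room that the interference leaves at receiver $i$, from depth $m$ on, is

$$F_i(m)=\sum_{e=m}^{\eta_i-1}\big(1-p_{i+1,i+2}(e)\big).$$

Suppose that $d\ne0$ and receiver $i$ is resonant. Put $\ell_i=i+3\sigma_i/d$, so that $\theta_{\ell_i}=\theta_i+\sigma_i$ and $P_{\ell_i}(m)=P_i(m-\sigma_i)$. Let $k_0$ be the member of $\{i+1,i+2\}$ nearer to $\ell_i$. Let $k_0,k_1,\dots,k_s=\ell_i$ be the consecutive integers from $k_0$ to $\ell_i$, and define

$$c_i(e)=\sum_{r=1}^s\big(p_{k_{r-1},k_r}(e)-p_{k_{r-1}}(e)\big)\ge0.$$

**Theorem 1.** *The capacity region of (1) is the set of nonnegative triples $(R_1,R_2,R_3)$ for which some profile satisfies, for each $i\in\{1,2,3\}$ and all integers $\eta_i-N\le m'\le m\le\eta_i$,*

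$$R_i\le P_i(m-\sigma_i)+F_i(m)\qquad\text{if $i$ is not resonant},\tag{4a}$$

$$R_i\le P_i(m'-\sigma_i)+\sum_{e=m'}^{m-1}c_i(e)+F_i(m)\qquad\text{if $i$ is resonant and $d\ne0$},\tag{4b}$$

$$R_i\le P_{123}(\eta_i)-P_{i+1,i+2}(\eta_i)\qquad\text{if $i$ is resonant and $d=0$}.\tag{4c}$$

*Every point of the region is a limit of rate triples of zero-error $\mathbb F$-linear codes.*

By (P1) and (P3), a profile has $O(N)$ free entries. Hence the region is a rational polytope, and any rationally weighted sum capacity can be computed in time polynomial in $N$ and the size of the weights. Measured in $q$-ary symbols, the region does not depend on the field.

## III. Overview of the Extended Network

Fix a code of block length $n$ for (1). In an extended network [2], each copy of a user applies that user's encoder to its own independent message. Each receiver copy hears its own transmitter and one copy of each other user. It therefore sees the same joint distribution as the original receiver.

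**Definition 2.** For $d\ne0$, the *unrolled network* has a transmitter for every $k\in\mathbb Z$. It is a copy of user $k$ modulo 3, with codeword $X^{(k)}$, and we now put $x_k=t^{\theta_k}X^{(k)}$. Receiver $k$ has interferers $k+1$ and $k+2$. Its own transmitter is $k+3\sigma_k/d$ if it is resonant, and $k$ otherwise.

For $d=0$ we use the original network. In both cases, receiver $i$ observes $y_{<\eta_i}$, where

$$y=z+w,\qquad w=x_{i+1}+x_{i+2},$$

and $z$ is independent of $w$ and distributed as $t^{\sigma_i}x_i$. At a resonant receiver of the unrolled network, $z=x_{\ell_i}$. Thus the desired signal is joined to an interferer by a path in which every sum of neighbors is the interference at some receiver.

We use two standard facts. The second is due to Kaimanovich and Vershik [21]; see also [22].

**Lemma 1.** *Let $Z_1,Z_2,Z_3$ be independent random Laurent polynomials, each taking finitely many values. Then*

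$$H\big((Z_1+Z_2)[e]\,\big|\,(Z_1+Z_2)_{<e}\big)\ge H\big(Z_1[e]\,\big|\,(Z_1)_{<e}\big),\tag{5}$$

$$H(Z_1+Z_3)\le H(Z_1+Z_2+Z_3)\le H(Z_1+Z_2)+H(Z_2+Z_3)-H(Z_2).\tag{6}$$

*Proof.* Conditioning on $Z_2$ gives (5) and the first inequality in (6). The second is the data-processing inequality $I(Z_1;Z_1+Z_2+Z_3)\le I(Z_1;Z_1+Z_2)$. ∎

## IV. Converse for the Three-User ADT Channel

Take a sequence of codes with rates $(R_1,R_2,R_3)$ and vanishing error probability. For the code of length $n$, put $x_S=\sum_{k\in S}x_k$ and

$$p_S(e)=\tfrac1nH\big(x_S[e]\,\big|\,(x_S)_{<e}\big),\qquad\text{so that}\qquad nP_S(m)=H\big((x_S)_{<m}\big).$$

This is a profile. Its entries lie in $[0,1]$, and (P1) and (P3) follow from the definitions. Property (P2) is (5). Property (P4) follows from subadditivity and (6), applied to the truncated signals.

For $m\le\eta_i$ and some $\epsilon_n\to0$, we have

$$\begin{aligned}
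n(R_i-\epsilon_n)&\overset{(a)}\le H(y_{<\eta_i})-H(w_{<\eta_i})\\
&\overset{(b)}\le H(y_{<m})-H(w_{<m})+nF_i(m)\\
&=I(z_{<m};y_{<m})+nF_i(m),
\end{aligned}\tag{7}$$

where (a) is Fano's inequality. Step (b) uses the chain rule and the fact that each level of $y$ has entropy at most $n$.

### A. Deriving Bounds (4a) and (4c)

Since $I(z_{<m};y_{<m})\le H(z_{<m})=nP_i(m-\sigma_i)$, inequality (7) gives (4a) up to $\epsilon_n$. If $d=\sigma_i=0$, then $y=x_{123}$, and the first line of (7) gives (4c) up to $\epsilon_n$.

### B. Deriving Bound (4b)

For $0\le r\le s$, put $Z_r=(x_{k_r})_{<m}$ and $Z'_r=(x_{k_r})_{<m'}$. Let $\mathcal G=(Z'_0,\dots,Z'_s)$. The variables $Z_0,\dots,Z_s$ come from distinct copies, so they remain independent given $\mathcal G$. We have

$$\begin{aligned}
I(z_{<m};y_{<m})&\overset{(a)}\le I(Z_s;Z_0+Z_s)\\
&\le I(Z_s;\mathcal G)+I(Z_s;Z_0+Z_s\mid\mathcal G)\\
&\overset{(b)}=H(Z'_s)+H(Z_0+Z_s\mid\mathcal G)-H(Z_0\mid\mathcal G)\\
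&\overset{(c)}\le H(Z'_s)+\sum_{r=1}^s\big[H(Z_{r-1}+Z_r\mid\mathcal G)-H(Z_{r-1}\mid\mathcal G)\big]\\
&\overset{(d)}\le nP_i(m'-\sigma_i)+n\sum_{e=m'}^{m-1}c_i(e).
\end{aligned}$$

Here (a) holds because the other interferer is independent of $(Z_0,Z_s)$, and (b) follows from independence. Step (c) applies (6), conditionally on $\mathcal G$, to $(Z_0,Z_{r-1},Z_r)$ for $r=2,\dots,s$. Step (d) uses

$$H(Z_{r-1}+Z_r\mid\mathcal G)\le H(Z_{r-1}+Z_r\mid Z'_{r-1}+Z'_r),\qquad H(Z_{r-1}\mid\mathcal G)=H(Z_{r-1}\mid Z'_{r-1}).$$

Together with (7), this gives (4b) up to $\epsilon_n$.

All right-hand sides in (4) are nonnegative. Thus the triple with entries $\max(R_i-\epsilon_n,0)$ lies in the polytope of Theorem 1. Letting $n\to\infty$ completes the converse.

## V. Achievability for the Three-User ADT Channel

The profiles form a rational polytope, and the bounds in (4) are continuous. It therefore suffices to treat a rational profile. Let $L$ be a positive integer that clears its denominators. We first arrange subspaces in an auxiliary space of unrestricted dimension, and then map that space randomly into the channel.

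### A. From Subspaces to Codes

A *filtered space* is a finite-dimensional $\mathbb F$-space $\mathcal A$ with subspaces $\mathcal A^e\supseteq\mathcal A^{e+1}$, $e\in\mathbb Z$, that equal $\mathcal A$ for small $e$ and $0$ for large $e$. The depth of a nonzero vector is the largest $e$ for which it lies in $\mathcal A^e$. An *adapted basis* is one in which the vectors of depth at least $e$ span $\mathcal A^e$, for every $e$. For a subspace $V$, put

$$\dim_mV=\dim V-\dim(V\cap\mathcal A^m).$$

Let $\mathcal M=\bigoplus_{g\in\mathbb Z}t^g\mathcal A$, filtered by $\mathcal M^e=\bigoplus_gt^g\mathcal A^{e-g}$. We use the same notation for its finite-dimensional subspaces. For finitely many subspaces $C_g\subseteq\mathcal A$,

$$\dim_m\bigoplus_gt^gC_g=\sum_g\dim_{m-g}C_g.\tag{8}$$

**Lemma 2.** *Let $U_j\subseteq\mathcal M^0$ and $B_i\subseteq\mathcal M^{-N}$ be finite-dimensional subspaces with $t^{-n_{ij}}U_j\subseteq B_i$ for all $j\ne i$. Put $G_i=t^{-n_{ii}}U_i+B_i$. For every $n$, there is a zero-error linear code of length $n$ in which each user $i$ sends at least*

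$$\min_{-N\le\mu\le0}\big[\dim_\mu G_i-n\mu\big]-\dim_0B_i-\log(4N+4)\tag{9}$$

*symbols.*

*Proof.* Take an adapted basis $(b_\nu)$ of $\mathcal A$, with depths $e_\nu$. Choose power series $\xi_\nu\in\mathbb F^n[[t]]$ with all coefficients independent and uniform. Define $\Phi(b_\nu)=t^{e_\nu}\xi_\nu$, and extend $\Phi$ to $\mathcal M$ linearly over $\mathbb F[t,t^{-1}]$. Put $\Psi(x)=\Phi(x)_{<0}$. This map vanishes on $\mathcal M^0$.

Let $x=\sum_\nu f_\nu(t)b_\nu$ have depth $\mu<0$. Every term $f_\nu t^{e_\nu}\xi_\nu$ lies in $t^\mu\mathbb F^n[[t]]$. For some $\nu$, the factor $f_\nu t^{e_\nu}$ is $t^\mu$ times an invertible power series. Hence $\Phi(x)$ is uniform on $t^\mu\mathbb F^n[[t]]$, and $\Pr[\Psi(x)=0]=q^{n\mu}$.

The space $G_i/(G_i\cap\mathcal M^0)$ has at most $q^{\dim_0G_i-\dim_\mu G_i}$ elements of depth $\mu$. The kernel of $\Psi$ on this space therefore has expected size at most

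$$\sum_{\mu=-N}^0q^{\dim_0G_i-\dim_\mu G_i+n\mu},$$

where the term $\mu=0$ counts the zero element. By Markov's inequality, with probability at least $3/4$,

$$\dim\Psi(G_i)\ge\min_{-N\le\mu\le0}[\dim_\mu G_i-n\mu]-\log(4N+4).$$

Fix a choice for which this holds at all three receivers. Note also that $\dim\Psi(B_i)\le\dim_0B_i$.

The map $u\mapsto\Psi(t^{-n_{ii}}u)$ sends $U_i$ onto $\Psi(G_i)/\Psi(B_i)$. Let the message space of user $i$ be a complement of its kernel, and encode $u_i$ as $\Phi(u_i)_{<N}$. Receiver $i$ observes $\Psi(\sum_jt^{-n_{ij}}u_j)$ and recovers $u_i$ by reducing modulo $\Psi(B_i)$. The message space has dimension at least (9). ∎

### B. Achieving Bounds (4a) and (4b) When $d\ne0$

We place a subspace $V_k$ at each transmitter of a segment of the unrolled network, and a subspace $W_k$ between each two neighbors. The next lemma, proved in Appendix A, keeps the overlap of distant subspaces small.

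**Lemma 3.** *For every $T\ge1$, there is a filtered space $\mathcal A$ with subspaces $V_1,\dots,V_{3T}$ and $W_0,\dots,W_{3T}$ such that, for all $m$,*

$$V_k\subseteq W_{k-1}\cap W_k,\qquad\dim_mV_k=LP_k(m),\qquad\dim_mW_k=LP_{k,k+1}(m).$$

*Moreover, for $1\le u<v\le3T$, with bars denoting images in $\mathcal A/\mathcal A^m$,*

$$\dim(\bar W_{u-1}\cap\bar W_v)\le L\max_{m'\le m}\sum_{e=m'}^{m-1}\Big(\sum_{k=u}^vp_k(e)-\sum_{k=u}^{v-1}p_{k,k+1}(e)\Big)+\kappa,\tag{10}$$

*where $\kappa$ depends only on $T$ and the channel.*

We fold this segment back onto the three users. Take $n=LT$ and

$$U_j=\bigoplus_{k\equiv j}t^{-\theta_k}V_k,\qquad B_i=\bigoplus_{k\equiv i}t^{-\eta_k}W_{k+1}.$$

Congruences are modulo 3, and each sum includes every $k$ for which its summand is defined. The sums are direct because $d\ne0$. By (P1), $U_j\subseteq\mathcal M^0$ and $B_i\subseteq\mathcal M^{-N}$. By (2), for $k\equiv i$ the summands of the interfering users indexed by $k+1$ and $k+2$ arrive at receiver $i$ as $t^{-\eta_k}V_{k+1}$ and $t^{-\eta_k}V_{k+2}$. Both lie in $t^{-\eta_k}W_{k+1}$, so Lemma 2 applies.

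Fix $-N\le\mu\le0$ and put $m=\eta_i+\mu$. The space $B_i$ has at most $T+1$ summands. By (8) and (P3), each contributes $LP_{i+1,i+2}(m)$ to $\dim_\mu B_i$. Therefore

$$\dim_\mu B_i-\dim_0B_i-n\mu\ge LT\,F_i(m)-LN.\tag{11}$$

It remains to bound $\dim_\mu G_i-\dim_\mu B_i$.

*Nonresonant receiver.* Here $t^{-n_{ii}}U_i=\bigoplus_{k\equiv i}t^{\sigma_i-\eta_k}V_k$. Since $\sigma_i\notin d\mathbb Z$, none of these powers of $t$ occurs in $B_i$. By (8),

$$\dim_\mu G_i-\dim_\mu B_i=LT\,P_i(m-\sigma_i).\tag{12}$$

*Resonant receiver.* Put $k'=k+\ell_i-i$. Then $t^{-n_{ii}}U_i=\bigoplus_{k\equiv i}t^{-\eta_k}V_{k'}$. At least $T-T_0$ values $k\equiv i$ have $k+1,k+2,k'\in[1,3T]$, where $T_0$ depends only on the channel. For each such $k$, the summand of $G_i$ is $t^{-\eta_k}(W_{k+1}+V_{k'})$. Its contribution to $\dim_\mu G_i-\dim_\mu B_i$ is

$$LP_{\ell_i}(m)-\dim(\bar W_{k+1}\cap\bar V_{k'}),$$

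with bars taken modulo $\mathcal A^{\mu+\eta_k}$.

Apply (10) with $(u,v)=(k+2,k')$ if $k'>k+2$, and with $(u,v)=(k',k+1)$ otherwise. In both cases $\bar W_{k+1}\cap\bar V_{k'}\subseteq\bar W_{u-1}\cap\bar W_v$. After translation by (P3), the expression in parentheses in (10) is $p_{\ell_i}(e)-c_i(e)$. The other summands make nonnegative contributions. For $T>T_0$ we obtain

$$\dim_\mu G_i-\dim_\mu B_i\ge L(T-T_0)\min_{m'\le m}\Big[P_{\ell_i}(m')+\sum_{e=m'}^{m-1}c_i(e)\Big]-T\kappa.\tag{13}$$

Since $c_i\ge0$ and $P_{\ell_i}(\eta_i-N)=0$, the minimum may be restricted to $m'\ge\eta_i-N$.

Insert (11), together with (12) or (13), into (9), and divide by $n=LT$. Letting $L\to\infty$ and then $T\to\infty$, all three users simultaneously approach the minimum of their bounds in (4a) or (4b).

### C. Achieving Bounds (4a) and (4c) When $d=0$

The copies of a user now have equal shifts, so the folded sums need not be direct. We use three subspaces instead. Write $V_S=\sum_{j\in S}V_j$. The following lemma is proved in Appendix B.

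**Lemma 4.** *If $d=0$, there is a filtered space $\mathcal A$ with subspaces $V_j\subseteq\mathcal A^{\theta_j}$, $j=1,2,3$, such that:*

1. *$\dim_mV_S\ge LP_S(m)$ for all $m$ when $|S|$ is 1 or 3;*
2. *$\dim_mV_{i+1,i+2}\ge LP_{i+1,i+2}(m)$ for each $i$ and all $m\le\eta_i$, with equality at $m=\eta_i$.*

Apply Lemma 2 with $n=L$, $U_j=t^{-\theta_j}V_j$ and $B_i=t^{-\eta_i}V_{i+1,i+2}$. Then $\dim_0B_i=LP_{i+1,i+2}(\eta_i)$. Again put $m=\eta_i+\mu$.

If $\sigma_i\ne0$, then $G_i=t^{\sigma_i-\eta_i}V_i\oplus B_i$, so

$$\dim_\mu G_i-n\mu-\dim_0B_i\ge L\big[P_i(m-\sigma_i)+F_i(m)\big].$$

If $\sigma_i=0$, then $G_i=t^{-\eta_i}V_{123}$. Since $p_{123}\le1$,

$$\dim_\mu G_i-n\mu\ge L\big[P_{123}(m)+\eta_i-m\big]\ge LP_{123}(\eta_i).$$

Letting $L\to\infty$ achieves (4a) and (4c). Smaller rates are obtained by restricting the message spaces. This completes the proof of Theorem 1. ∎

## VI. Application to a Cyclic Family

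Resonance can cost a fixed fraction of the capacity.

**Corollary 1.** *Let $n_{i,i+1}=N$, $n_{i,i+2}=N-1$ and $n_{ii}=N-s-1$ for all $i$, where $0\le s<N$. Put $\gamma=s/(2s+1)$ if $s\equiv1\pmod3$, and $\gamma=1/2$ otherwise. The sum capacity lies between $3\gamma(N-s-1)$ and $3\gamma(N+1)$.*

*Proof.* Here $\theta_k=k$, $\eta_k=k+N+1$, $d=3$ and $\sigma_k=s+2$. The receivers are resonant exactly when $s\equiv1\pmod3$, and the path defining $c_i$ then has $s$ steps.

Take $p_k=\gamma$ and $p_{k,k+1}=1-\gamma$ wherever (P1) allows. At each of the $N-s-1$ depths $i+s+2\le e<\eta_i$, both $p_i(e-\sigma_i)$ and $1-p_{i+1,i+2}(e)$ equal $\gamma$. So does $c_i(e)$ in the resonant case. Every bound in (4) is therefore at least $\gamma(N-s-1)$.

Conversely, for any profile put $\alpha=\sum_{k=1}^3\sum_ep_k(e)$ and $\beta=\sum_{k=1}^3\sum_ep_{k,k+1}(e)$, so that $\beta\ge\alpha$. Let $R_\Sigma=R_1+R_2+R_3$. The choices $m'=m=\eta_i$ and $m'=m=\eta_i-N$ give

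$$R_\Sigma\le\alpha,\qquad R_\Sigma\le3(N+1)-\beta.$$

Hence $2R_\Sigma\le3(N+1)-(\beta-\alpha)$, which settles the nonresonant case. In the resonant case, $(m',m)=(\eta_i-N,\eta_i)$ also gives $R_\Sigma\le s(\beta-\alpha)$. Thus $(2s+1)R_\Sigma\le3s(N+1)$. ∎

For $s=0,1,2,3,4$ and large $N$, the sum capacity divided by $3N$ tends to $\frac12,\frac13,\frac12,\frac12,\frac49$. The fraction $s/(2s+1)$ has the same form as the alignment-chain bound in [19].

## VII. Conclusion

We determined the capacity region of the three-user ADT interference channel for all link strengths and showed that linear codes suffice. Extended networks thus lead to an exact result without the symmetry and separability assumptions of [2], and they can be used to construct codes as well as converses. The proof relies on shift links and on each receiver having at most two interferers. It does not cover arbitrary channel matrices or fully connected networks with more users. We also leave open whether every facet of the region follows from the GCS bound alone on suitable extended networks.

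## Appendix A

**Proof of Lemma 3.** Say that a subspace $V$ has *level counts* $a$ if $\dim_{e+1}V-\dim_eV=a(e)$ for all $e$. Take filtered spaces $W_0$ and $E_k$ with level counts $Lp_{0,1}$ and $L(p_{k,k+1}-p_k)$, respectively. Put

$$\mathcal A=W_0\oplus E_1\oplus\dots\oplus E_{3T},$$

with the direct-sum filtration. For $k=1,\dots,3T$ in turn, choose $V_k$ uniformly among the subspaces of $W_{k-1}$ with level counts $Lp_k$, and set $W_k=V_k\oplus E_k$. Such subspaces exist by (P2). Every outcome has the required inclusions and dimensions. It remains to prove (10).

Fix $u<v$ and $m$, and work modulo $\mathcal A^m$. A vector in $\bar W_{u-1}$ has no component in $\bar E_u,\dots,\bar E_v$. If it also lies in $\bar W_v$, then it lies in $\bar V_v\subseteq\bar W_{v-1}$. Repeating this argument gives

$$\bar W_{u-1}\cap\bar W_v\subseteq\bar V_u\cap\dots\cap\bar V_v.\tag{14}$$

Condition on $V_1,\dots,V_k$, and let $x\in\bar W_k$ have depth $m'<m$. The filtration-preserving automorphisms of $W_k$ preserve the law of $V_{k+1}$. They act transitively on the vectors of depth $m'$, since each such vector extends to an adapted basis. Thus $\Pr[x\in\bar V_{k+1}]$ is the ratio of the numbers of vectors of depth $m'$ in $\bar V_{k+1}$ and $\bar W_k$. With $a=Lp_{k+1}$ and $b=Lp_{k,k+1}$, this ratio is

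$$\frac{q^{a(m')}-1}{q^{b(m')}-1}\prod_{e=m'+1}^{m-1}q^{a(e)-b(e)}\le\prod_{e=m'}^{m-1}q^{a(e)-b(e)},\tag{15}$$

because $a\le b$.

Now condition on $V_1,\dots,V_u$. The space $\bar V_u$ has at most $\prod_{e=m'}^{m-1}q^{Lp_u(e)}$ vectors of depth $m'$, and at most $N$ depths occur. Apply (15) to each vector successively for $k=u,\dots,v-1$. Including the zero vector, the expected size of the right side of (14) is at most $(N+1)q^{L\omega}$, where $\omega\ge0$ is the maximum in (10).

By (P1), the filtration and this maximum are constant in $m$ on each side of a finite interval that does not depend on $L$. So only some number $K$ of triples $(u,v,m)$ must be considered, with $K$ depending only on $T$ and the channel. Markov's inequality and a union bound give an outcome satisfying all of (10), with $\kappa=\log(2K(N+1))$. ∎

## Appendix B

**Proof of Lemma 4.** Relabel so that $\eta_1$ is the smallest of $\eta_1,\eta_2,\eta_3$. We first construct $\mathcal A/\mathcal A^{\eta_1}$ and then add one level at a time. Below, $\{i,j,k\}=\{1,2,3\}$.

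*Step 1: depths less than $\eta_1$.* Put $f(S)=LP_S(\eta_1)$, with $f(\emptyset)=0$ and $p_\emptyset=0$. By (P4), the overlaps $o_{jk}=f(j)+f(k)-f(jk)$ are nonnegative. Let $o$ be the smallest of the three, and define

$$\lambda_{123}=o,\qquad\lambda_{jk}=o_{jk}-o,\qquad\lambda_j=f(j)-o_{ij}-o_{jk}+o.$$

These integers are nonnegative. If $o=o_{ij}$, then $\lambda_j=f(jk)-f(k)\ge0$, and the case $o=o_{jk}$ is symmetric. If $o=o_{ik}$, then (P4) and (P2) give

$$\lambda_j=f(ij)+f(jk)-f(j)-f(ik)\ge f(123)-f(ik)\ge0.$$

Let $\mathcal A_{\eta_1}$ have a basis with $\lambda_J$ vectors labeled $J$, for each nonempty $J\subseteq\{1,2,3\}$. Let $V_j$ be spanned by the vectors whose label contains $j$, and put $g(S)=\dim V_S$. Inclusion–exclusion gives $g(S)=f(S)$ for $|S|\le2$. If $o=o_{ik}$, it also gives

$$g(123)=f(ij)+f(jk)-f(j)\ge f(123).$$

Filter this space by giving a basis vector labeled $J$ the depth $\max_{j\in J}\theta_j$. If $\theta_j\ge\eta_1$, then $f(j)=0$, so no basis vector has $j$ in its label. Hence all depths are less than $\eta_1$.

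Fix $m\le\eta_1$ and let $Q=\{j:\theta_j\ge m\}$. If $|Q|=3$, every $P_S(m)$ is zero. Otherwise,

$$\begin{aligned}
\dim_mV_S&\overset{(a)}=g(S\cup Q)-g(Q)\overset{(b)}\ge f(S\cup Q)-f(Q)\\
&=L\sum_{e<\eta_1}\big(p_{S\cup Q}(e)-p_Q(e)\big)\overset{(c)}\ge LP_S(m).
\end{aligned}\tag{16}$$

Step (a) counts the basis vectors whose labels meet $S$ and avoid $Q$. Step (b) uses $|Q|\le2$. Step (c) uses (P2) and the fact that $p_Q(e)=0$ for $e<m$.

*Step 2: the remaining depths.* Receiver 1 does not see these depths, so the pair $\{2,3\}$ imposes no further condition. For $m\ge\eta_1$, we construct spaces $\mathcal A_m=V_1+V_2+V_3$ satisfying

$$\dim V_S=LP_S(m)\ \text{ for }S\in\{1,2,3,12,13\},\qquad\dim\mathcal A_m\ge LP_{123}(m).\tag{17}$$

We also construct surjections $\mathcal A_{m+1}\to\mathcal A_m$ that map each new $V_j$ onto the old one. Step 1 gives (17) at $m=\eta_1$.

Given $\mathcal A_m$, put $\tilde V_j=V_j\oplus\mathbb F^{Lp_j(m)}$. For $k=2,3$, let $O_k=L(P_1+P_k-P_{1k})$, so that $O_k(m)=\dim(V_1\cap V_k)$. By (P4) and (P2),

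$$0\le O_k(m+1)\le O_k(m)+L\min\big(p_1(m),p_k(m)\big).\tag{18}$$

In the external direct sum $\tilde V_1\oplus\tilde V_k$, take the sum of two subspaces. The first is $\{(x,-x):x\in V_1\cap V_k\}$. The second is the graph of an isomorphism between subspaces of the two new summands, each of dimension $L\min(p_1(m),p_k(m))$. This sum meets both $\tilde V_1$ and $\tilde V_k$ trivially. By (18), it contains a subspace $\Delta_k$ of dimension $O_k(m+1)$. Define

$$\mathcal A_{m+1}=(\tilde V_1\oplus\tilde V_2\oplus\tilde V_3)/(\Delta_2+\Delta_3),$$

and let the new $V_j$ be the image of $\tilde V_j$.

An element of $\Delta_k$ with zero component in $\tilde V_k$ is zero. Hence $\Delta_2+\Delta_3$ is direct and meets $\tilde V_1\oplus\tilde V_k$ exactly in $\Delta_k$. This gives the equalities in (17) at $m+1$. Moreover, by (P4),

$$\dim\mathcal A_{m+1}=L(P_{12}+P_{13}-P_1)(m+1)\ge LP_{123}(m+1).$$

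Deleting the new summands and adding the three components annihilates $\Delta_2+\Delta_3$. This defines the required surjection onto $\mathcal A_m$.

*Step 3: the filtration.* Stop at $M=N+\max_j\theta_j$. Then $M\ge\eta_i$ for all $i$, and every $P_S$ is constant from $M$ on. Put $\mathcal A=\mathcal A_M$. For $\eta_1\le m\le M$, let $\mathcal A^m$ be the kernel of $\mathcal A\to\mathcal A_m$. For $m<\eta_1$, pull back the filtration of Step 1. For $m>M$, put $\mathcal A^m=0$.

The two numbered claims now follow from (16), (17) and the equality $g(23)=f(23)$. Finally, $\dim_{\theta_j}V_j=0$, by the assigned depths if $\theta_j\le\eta_1$, and by (17) and (P1) otherwise. Thus $V_j\subseteq\mathcal A^{\theta_j}$. ∎
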